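# Exact Relaxation of the Water Flow Equations on Arbitrary Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The water flow (WF) equations are commonly relaxed by assigning a binary direction to each pipe and letting its pressure drop exceed the frictional loss. Singh and Kekatos proved that penalizing the total pressure drop makes this relaxation exact when cycles do not overlap and a single node has fixed pressure. This work removes both conditions. An explicit linear cost recovers the true flows on every network, with pumps in any position and any number of fixed-pressure nodes. Adding a large enough multiple of this cost to the earlier penalty makes the WF solution the unique minimizer. Two converses show that the change of cost is needed. On simple graphs, a pressure cost that ignores the network data can be exact for all instances if and only if cycles do not overlap. On biconnected pipe networks, the proposed cost is, up to scaling, the only linear function of pressures that succeeds for all pipe coefficients.

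## I. Introduction

Planning and operating a water distribution system (WDS) requires optimizing over its hydraulic laws. Mass conservation is linear, but the laws of pipes and pumps are non-convex equalities. Methods for pump scheduling and network design therefore relax them to inequalities, which become convex once flow directions are chosen [2]–[6]. The resulting minimizers may violate the physics, and repairing them is a research problem in itself [7].

The basic test for such a relaxation is the *water flow (WF) problem*, which seeks the flows and pressures for given demands and pump settings. Singh and Kekatos [1] minimize the sum of pressure drops over the relaxed set, obtaining a mixed-integer quadratically-constrained quadratic program (MI-QCQP). They prove exactness when there is one fixed-pressure node and no edge lies on two cycles [1, Th. 2]. Their result for gas networks needs the same two conditions [8]. They also give a network on which their cost fails, and leave pumps on overlapping cycles as an open case.

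A separate line of work describes the WF solution through convex energy functions [9], [10]. It leads to formulations that are exact on any topology, at the price of a non-quadratic constraint coupling all edges [5], [6]. It does not determine which costs make the relaxation itself exact.

This work answers that question with three results:

*i)* A linear cost recovers the WF flows on every WDS. Combined with the cost of [1], it also recovers all pressures, through an MI-QCQP of the same size (Theorem 1).

*ii)* If a simple graph has overlapping cycles, no data-independent function of pressures is exact on all of its instances. In particular, the topological condition of [1] is necessary for their cost on each individual graph (Theorem 2).

*iii)* On a biconnected pipe network, no linear function of pressures other than a multiple of the proposed one works for all pipe coefficients (Theorem 3).

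Section V relates these results to earlier ones and extends the first to polyhedral relaxations and to the Hazen-Williams law.

Boldface letters denote vectors and matrices, and calligraphic letters denote sets. The $j$-th canonical vector is $\mathbf e_j$, and $x^+:=\max\{x,0\}$. An asterisk marks a quantity evaluated at the WF solution.

## II. Water Distribution System Modeling

We follow the model of [1]. A WDS is a connected graph $\mathcal G=(\mathcal N,\mathcal P)$ on $N$ nodes. For edge $p=(m,n)$, the corresponding row of the incidence matrix $\mathbf A$ satisfies $\mathbf a_p^\top\mathbf h=h_m-h_n$. The vectors $\mathbf f$ and $\mathbf h$ collect flows and pressures.

Pressures $\mathbf h_{\mathcal R}$ are fixed on a nonempty node set $\mathcal R$, and injections $\mathbf d_{\mathcal J}$ are fixed on $\mathcal J:=\mathcal N\setminus\mathcal R$. With the columns of $\mathbf A$ split accordingly, mass conservation reads

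$$\mathbf A_{\mathcal J}^\top\mathbf f=\mathbf d_{\mathcal J}.\tag{1}$$

A pipe obeys the Darcy-Weisbach law $\mathbf a_p^\top\mathbf h=c_pf_p|f_p|$ with $c_p>0$. A running pump $p\in\mathcal P_a$ adds the pressure $-\mathbf a_p^\top\mathbf h=\lambda_pf_p^2+\mu_pf_p+\nu_p$ and operates within

$$\underline f_p\le f_p\le\overline f_p,\qquad p\in\mathcal P_a.\tag{2}$$

As in [1], the pump curve is concave and decreasing on this range, that is, $\lambda_p<0$ and $2\lambda_p\underline f_p+\mu_p<0$. The bypass of an idle pump is treated as a pipe.

Completing the square puts pumps and pipes in a common form. For a pump, define

$$c_p:=-\lambda_p,\qquad \hat f_p:=\frac{\mu_p}{2c_p},\qquad \hat g_p:=\nu_p+c_p\hat f_p^2 .$$

For a pipe, set $\hat f_p=\hat g_p=0$. Introduce the shifted flows and drops

$$\mathbf u:=\mathbf f-\hat{\mathbf f},\qquad \mathbf y:=\mathbf A\mathbf h+\hat{\mathbf g}=\mathbf A_{\mathcal J}\mathbf h_{\mathcal J}+\mathbf w,\tag{3}$$

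where $\mathbf w:=\mathbf A_{\mathcal R}\mathbf h_{\mathcal R}+\hat{\mathbf g}$ is known. Every edge then obeys

$$y_p=c_pu_p|u_p|,\tag{4}$$

and (2) implies $u_p>0$ on pumps.

The WF problem is to find $(\mathbf f,\mathbf h)$ satisfying (1), (2), and (4). It has at most one solution [1, Prop. 1], denoted by $(\mathbf f^*,\mathbf h^*)$. Given $\mathbf f^*$, the pressures follow by applying (4) along a spanning tree.

## III. An Exact MI-QCQP for Arbitrary Networks

### A. Problem Reformulation

The relaxation replaces (4) on each pipe by the two alternatives

$$\{u_p\ge0,\ y_p\ge c_pu_p^2\}\quad\text{or}\quad\{u_p\le0,\ y_p\le-c_pu_p^2\},$$

and on each pump by the first alternative. For the analysis, it is convenient to write these constraints equivalently as

$$u_py_p\ge c_p|u_p|^3,\qquad p\in\mathcal P.\tag{5}$$

Note that a pipe without flow may have any pressure drop. Let $\mathcal F$ be the set of pairs $(\mathbf f,\mathbf h)$ satisfying (1), (2), and (5). The limits (2) belong to the pump model of [1]. They are not displayed in its MI-QCQP, and we impose them explicitly.

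In computations, the alternatives are encoded by one binary variable per pipe and a big-$M$ constant. Our positive results hold for any $M$ that keeps the WF solution feasible, and our counterexamples hold for all large $M$.

**Definition 1.** A cost is *flow-exact* for a feasible WF instance if $(\mathbf f^*,\mathbf h^*)$ minimizes it over $\mathcal F$ and every minimizer has $\mathbf f=\mathbf f^*$. It is *exact* if $(\mathbf f^*,\mathbf h^*)$ is its unique minimizer over $\mathcal F$.

The cost of [1] is

$$s(\mathbf h):=\sum_{p\notin\mathcal P_a}|\mathbf a_p^\top\mathbf h|+\sum_{p\in\mathcal P_a}\mathbf a_p^\top\mathbf h.$$

On $\mathcal F$, it equals $\sum_p|y_p|$ up to a constant, so every drop receives unit weight. We instead weight each drop by its flow and subtract a correction for pumps and fixed pressures. Under (1), Tellegen's identity [11] makes this bilinear expression linear. Indeed, with $\hat{\mathbf d}:=\mathbf d_{\mathcal J}-\mathbf A_{\mathcal J}^\top\hat{\mathbf f}$, equations (1) and (3) give

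$$\mathbf u^\top\mathbf y=\hat{\mathbf d}^\top\mathbf h_{\mathcal J}+\mathbf w^\top\mathbf u.\tag{6}$$

The proposed cost is

$$\ell(\mathbf f,\mathbf h):=\hat{\mathbf d}^\top\mathbf h_{\mathcal J}-2\,\mathbf w^\top(\mathbf f-\hat{\mathbf f}).\tag{7}$$

Its coefficients come directly from the demands, fixed pressures, and pump curves. They do not involve the friction coefficients of pipes. The factor $2$ is chosen so that first-order terms cancel in the next lemma.

**Lemma 1.** If the WF problem is feasible, every $(\mathbf f,\mathbf h)$ satisfying (1) obeys

$$\ell(\mathbf f,\mathbf h)-\ell^*\ \ge\ \sum_{p}\big(u_py_p-c_p|u_p|^3\big)+\frac12\sum_pc_p|f_p-f_p^*|^3.\tag{8}$$

*Proof:* By (6), we have $\ell=\mathbf u^\top\mathbf y-3\mathbf w^\top\mathbf u$. The vector $\boldsymbol\delta:=\mathbf f-\mathbf f^*=\mathbf u-\mathbf u^*$ satisfies $\mathbf A_{\mathcal J}^\top\boldsymbol\delta=\mathbf 0$, so (3) yields

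$$\boldsymbol\delta^\top\mathbf y=\boldsymbol\delta^\top\mathbf w=\boldsymbol\delta^\top\mathbf y^*.\tag{9}$$

Using (4) at the solution, we obtain

$$\ell-\ell^*=\sum_p\big(u_py_p-c_p|u_p|^3\big)+\sum_pc_p\big(|u_p|^3-|u_p^*|^3-3u_p^*|u_p^*|\delta_p\big).$$

All real $a,b$ satisfy $(a|a|-b|b|)(a-b)\ge\frac12|a-b|^3$, as seen by treating equal and opposite signs separately. The last bracket therefore equals

$$3\int_0^1\big[(u_p^*+t\delta_p)|u_p^*+t\delta_p|-u_p^*|u_p^*|\big]\delta_p\,dt\ \ge\ \frac32\int_0^1t^2|\delta_p|^3dt=\frac12|\delta_p|^3.\qquad\blacksquare$$

### B. Exactness of the Relaxation

Let $\mathcal S:=\{p:u_p^*\neq0\}$. This set consists of all pumps and all pipes that carry flow. Define

$$K_0:=\frac{16\sum_p|y_p^*|}{\min_{p\in\mathcal S}c_p|u_p^*|^3},$$

with $K_0:=0$ if $\mathcal S$ is empty.

**Theorem 1.** Consider a feasible WF instance with any topology, any placement of pumps, and any nonempty set of fixed-pressure nodes.

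*a)* The linear cost $\ell$ is flow-exact, and each of its minimizers satisfies (4) on all edges of $\mathcal S$.

*b)* The cost $s+K\ell$ is exact for every $K>K_0$.

*c)* The convex cost $q:=\sum_pc_p^{-1/2}|y_p|^{3/2}-3\mathbf w^\top\mathbf u$, which does not involve the demands, is exact.

*Proof:* On $\mathcal F$, every term on the right-hand side of (8) is non-negative. Hence the WF solution minimizes $\ell$, and all these terms vanish at any minimizer. This gives $\mathbf f=\mathbf f^*$, as well as (4) wherever $u_p\ne0$, and proves *a)*.

For *c)*, every point of $\mathcal F$ has $u_py_p\geq 0$ and $|u_p|\le\sqrt{|y_p|/c_p}$. Thus

$$q-\ell=\sum_p|y_p|\Big(\sqrt{|y_p|/c_p}-|u_p|\Big)\ge0,$$

with equality precisely when (4) holds on all edges. It follows that $q\ge\ell\ge\ell^*=q^*$, and only the WF solution attains $q^*$.

Part *b)* is proved in the appendix. $\blacksquare$

By *a)*, the cost $\ell$ alone is exact whenever every node is joined to $\mathcal R$ by edges of $\mathcal S$. Otherwise it may leave some pressures undetermined, for example at a dead end without demand. The term $s$ in *b)* fixes those pressures.

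The threshold $K_0$ depends on the solution, but it need not be known. One can double $K$ until the minimizer satisfies (4). Alternatively, one can minimize $\ell$ once and compute the pressures from the flows.

The flow term in (7) cannot be avoided. Consider a pipe network with two different fixed pressures and $\mathbf d_{\mathcal J}=\mathbf 0$. Then $\mathbf f^*\neq\mathbf 0$, while $(\mathbf 0,\mathbf h^*)\in\mathcal F$, so no function of $\mathbf h$ alone is flow-exact.

## IV. Limits on the Choice of Cost

In this section, $\mathcal G$ is simple, there are no pumps, and a single node is held at pressure zero. We extend $\mathbf d_{\mathcal J}$ to a vector $\mathbf d\in\mathbb R^N$ with $\mathbf 1^\top\mathbf d=0$. Every instance $(\mathbf c,\mathbf d)$ is then feasible [10], and

$$\ell=\mathbf d^\top\mathbf h,\qquad q=\sum_pc_p^{-1/2}|\mathbf a_p^\top\mathbf h|^{3/2}.$$

By Theorem 1, it suffices for a cost to use either $\mathbf d$ or $\mathbf c$. The cost $s$ uses neither.

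### A. Data-Independent Costs

**Theorem 2.** The following statements are equivalent:

*i)* No edge of $\mathcal G$ lies on two cycles.

*ii)* The cost $s$ is exact for all $(\mathbf c,\mathbf d)$.

*iii)* Some function $\Phi:\mathbb R^N\to\mathbb R$ of the pressures is flow-exact for all $(\mathbf c,\mathbf d)$.

No convexity or continuity is assumed for $\Phi$.

*Proof:* The implication *i)* $\Rightarrow$ *ii)* is due to [1], and we include a short argument. Let $(\mathbf f,\mathbf h)\in\mathcal F$. On an edge outside all cycles, $f_p=f_p^*$ and so $|y_p|\ge|y_p^*|$. Each cycle $\mathcal C$ can be oriented so that $f_p=f_p^*+\alpha$ on all its edges, for some $\alpha\ge0$. Since drops sum to zero around $\mathcal C$,

$$\sum_{p\in\mathcal C}|y_p|=2\sum_{p\in\mathcal C}y_p^+\ge2\sum_{p\in\mathcal C}c_p\big[(f_p^*+\alpha)^+\big]^2\ge2\sum_{p\in\mathcal C}(y_p^*)^+=\sum_{p\in\mathcal C}|y_p^*|.$$

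Some edge of $\mathcal C$ has $f_p^*\ge0$, so the second inequality is strict if $\alpha>0$. Hence $s\ge s^*$, and equality forces first $\mathbf f=\mathbf f^*$ and then $\mathbf y=\mathbf y^*$.

The implication *ii)* $\Rightarrow$ *iii)* is immediate. For *iii)* $\Rightarrow$ *i)*, suppose that two cycles share an edge. We construct three instances that force $\Phi$ to rank three pressure vectors cyclically.

The union of the two cycles contains two nodes, labeled $2$ and $3$, joined by three internally disjoint paths. Because $\mathcal G$ is simple, two of these paths have interior nodes. Label an interior node of one by $1$, and an interior node of the other by $4$. The resulting subgraph $\mathcal H$ consists of five paths, listed in the order $12,13,23,24,34$ and oriented toward the larger label. Consider the following data.

| $k$ | Pressures at nodes 1–4 | Path drops $\Delta^k$ | Path flows $\mathbf f^k$ | Path flows $\tilde{\mathbf f}^k$ |
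|---|---|---|---|---|
| 1 | (13, 7, 6, 0) | (6, 7, 1, 7, 6) | (1, 20, 2, 20, 1) | (0, 21, 0, 21, 0) |
| 2 | (9, 8, 1, 0) | (1, 8, 7, 8, 1) | (2, 40, 1, 1, 40) | (0, 42, 0, 0, 41) |
| 3 | (11, 6, 2, 0) | (5, 9, 4, 6, 2) | (20, 1, 1, 30, 2) | (21, 0, 0, 32, 0) |

The flows are constant along each path and zero outside $\mathcal H$. In row $k$, both flows have the same injection vector $\mathbf d^k$. Its entries at nodes 1–4 are $(21,21,-21,-21)$, $(42,0,-1,-41)$, and $(21,11,0,-32)$, respectively. With $k+1$ read cyclically, every path satisfies

$$\Delta^k\,\big(\tilde f^k/f^k\big)^2<\Delta^{k+1}.\tag{10}$$

The non-trivial cases of (10) are

$$7\left(\tfrac{21}{20}\right)^2<8,\quad 8\left(\tfrac{42}{40}\right)^2<9,\quad \left(\tfrac{41}{40}\right)^2<2,\quad 5\left(\tfrac{21}{20}\right)^2<6,\quad 6\left(\tfrac{32}{30}\right)^2<7.$$

Define $\mathbf h^k$ on $\mathcal H$ by linear interpolation along each path. Extend it harmonically to $\mathcal G$, so that the pressure at each remaining node is the average over its neighbors. Then add a constant to make the fixed pressure zero.

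Fix $k$, and set $z_p:=\mathbf a_p^\top\mathbf h^k$ on edges outside $\mathcal H$. This flow is balanced at all nodes outside $\mathcal H$. As $\mathcal H$ is connected, $\mathbf z$ can be completed on the edges of $\mathcal H$ so that $\mathbf A^\top\mathbf z=\mathbf 0$.

For small $\epsilon>0$, the flow $\mathbf f:=\mathbf f^k+\epsilon\mathbf z$ has the same sign pattern as $\mathbf A\mathbf h^k$. Choose $c_p:=|\mathbf a_p^\top\mathbf h^k|/f_p^2$ where $f_p\neq0$, and $c_p:=1$ elsewhere. Then $(\mathbf f,\mathbf h^k)$ is the WF solution of the instance $(\mathbf c,\mathbf d^k)$.

For small $\epsilon$, the pair $(\tilde{\mathbf f}^k,\mathbf h^{k+1})$ lies in the relaxed set of this instance. Constraint (5) is trivial where $\tilde f_p^k=0$, and follows from the strict inequality (10) elsewhere. Since $\tilde{\mathbf f}^k\ne\mathbf f$, flow-exactness requires $\Phi(\mathbf h^k)<\Phi(\mathbf h^{k+1})$. Taking $k=1,2,3$ gives

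$$\Phi(\mathbf h^1)<\Phi(\mathbf h^2)<\Phi(\mathbf h^3)<\Phi(\mathbf h^1),$$

a contradiction. $\blacksquare$

The first row also shows how the two costs differ. On $\mathcal G=\mathcal H$, the cost $s$ equals $27$ at the WF solution and $25$ at the unphysical point $(\tilde{\mathbf f}^1,\mathbf h^2)$. The cost $\ell$ equals $294$ and $336$, respectively.

In [1], the failure of $s$ is associated with a disparity among pipe coefficients. If the five paths have $2400$, $7$, $100$, $7$, and $2400$ edges, then every pipe in this example has $c_p=1/400$. Equal coefficients alone therefore do not restore exactness.

### B. Uniqueness of the Linear Cost

Consider a linear cost $\mathbf b^\top\mathbf h$. Its coefficient at the fixed-pressure node is irrelevant, so we normalize $\mathbf 1^\top\mathbf b=0$. A graph is *biconnected* if $N\ge3$ and it stays connected after removing any one node. The next result is proved in the appendix.

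**Theorem 3.** Let $\mathcal G$ be biconnected and $\mathbf d\ne\mathbf 0$. The cost $\mathbf b^\top\mathbf h$ is flow-exact for all $\mathbf c>\mathbf 0$ if and only if $\mathbf b=\alpha\mathbf d$ for some $\alpha>0$.

## V. Comparison to Prior Work and Extensions

### A. Relation to Earlier Results

The relaxed constraints are those of [1], which builds on [2]. The convexity used in Lemma 1 is that of the classical energy function [9], [10].

The closest antecedent of Theorem 1a) is due to Calvert and Keady [12]. They show that, for given injections and a common power law, the power dissipated in a pipe network decreases as conductivities increase. Slack in (5) can be read as reduced conductivity, so their result essentially gives the minimality of the WF solution for $\mathbf d^\top\mathbf h$ in the setting of Section IV. Theorem 1 adds the linear cost for pumps and multiple fixed pressures, where dissipated power is no longer the right objective, together with the recovery of all pressures. The converse in [12] fixes the objective and varies the pipe law, whereas Theorem 3 fixes the law and varies the objective.

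Tasseff *et al.* impose strong duality between the two energy formulations as a constraint [5], and extend this device to pumps and valves [6]. Solving the WF problem by convex optimization on a general topology is therefore not new, and we do not claim it. Their constraint sums terms in $|f_p|^3$ and $|\mathbf a_p^\top\mathbf h|^{3/2}$ over the whole network in the Darcy-Weisbach case. Theorem 1 shows that, for the WF problem, a linear term in the objective can take its place.

Theorem 1b) is an analogue, on the non-convex set $\mathcal F$, of exact regularization for convex programs [13]. Non-overlapping cycles also arise as a criterion in [14], for the different question of when nonlinear and linear Hodge projections agree.

### B. Polyhedral Relaxations

Because $\ell$ is linear, replacing the parabolas by tangents as in [4], [6] produces a mixed-integer linear program. Lemma 1 bounds its error on any network.

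**Corollary 1.** Let $\mathcal F'$ be a set containing the WF solution, on which (1) holds and $u_py_p\ge c_p|u_p|^3-\beta|u_p|$ for all $p$. If $(\mathbf f,\mathbf h)\in\mathcal F'$ minimizes $\ell$ over $\mathcal F'$ to within $\epsilon$, then

$$\sum_pc_p|f_p-f_p^*|^3\le2\big(\epsilon+\beta\|\mathbf u\|_1\big).$$

*Proof:* Substitute $\ell-\ell^*\le\epsilon$ and the assumed inequalities into (8). $\blacksquare$

Tangents placed at spacing $\tau$ over the allowed flow ranges give $\beta=\tau^2\max_pc_p/4$.

### C. Other Pressure Drop Laws

The relaxation of the Hazen-Williams law was left outside the scope of [1]. To cover it, replace (4) by $y_p=c_p\operatorname{sign}(u_p)|u_p|^{\rho_p}$ with $\rho_p\ge1$, and replace (5) by $u_py_p\ge c_p|u_p|^{\rho_p+1}$. This includes pipes with $\rho_p=1.852$ alongside quadratic pumps. Let $\rho:=\max_p\rho_p$ and $E_p(u):=c_p|u|^{\rho_p+1}/(\rho_p+1)$.

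**Proposition 1.** For every feasible instance, the convex cost

$$\ell_\rho:=\hat{\mathbf d}^\top\mathbf h_{\mathcal J}-\rho\,\mathbf w^\top\mathbf u+\sum_p(\rho-\rho_p)E_p(u_p)$$

is flow-exact. It is linear when all exponents coincide.

*Proof:* Equations (6) and (9) remain valid, and $y_p^*=E_p'(u_p^*)$. Therefore

$$\ell_\rho-\ell_\rho^*=\sum_p\big(u_py_p-c_p|u_p|^{\rho_p+1}\big)+(\rho+1)\sum_p\big[E_p(u_p)-E_p(u_p^*)-E_p'(u_p^*)\delta_p\big].$$

The first sum is non-negative on the relaxed set. By strict convexity, the second is positive unless $\boldsymbol\delta=\mathbf 0$. $\blacksquare$

## VI. Conclusions

With a suitable cost, the MI-QCQP relaxation of the WF equations is exact on every network, including those with pumps on overlapping cycles and multiple fixed-pressure nodes. The earlier restriction to non-overlapping cycles marks precisely the simple graphs on which a pressure cost can ignore the data. These results are analytical, and running times have not been evaluated. They also assume given injections and pump settings. When injections are decision variables, $\ell$ becomes bilinear, so exactness for optimal water flow requires further ideas.

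## Appendix

*Proof of Theorem 1b):* Fix $(\mathbf f,\mathbf h)\in\mathcal F$. Write $G:=\ell-\ell^*$ and $\sigma_p:=|y_p|-c_pu_p^2\ge0$. Lemma 1 states that

$$G\ge\sum_p|u_p|\sigma_p+\frac12\sum_pc_p|\delta_p|^3.\tag{11}$$

We first show that

$$\sum_{p\in\mathcal S}\big(|y_p^*|-|y_p|\big)\le K_0G.\tag{12}$$

This is trivial if $\mathcal S$ is empty. Otherwise, let $Y:=\sum_p|y_p^*|$ and $\gamma:=\min_{p\in\mathcal S}c_p|u_p^*|^3$, so that $K_0=16Y/\gamma$.

*Case 1: $|\delta_p|\ge|u_p^*|/2$ for some $p\in\mathcal S$.* Then (11) gives $G\ge\gamma/16$. Thus $K_0G\ge Y$, which implies (12).

*Case 2: $|\delta_p|<|u_p^*|/2$ for all $p\in\mathcal S$.* On $\mathcal S$, the flows $u_p$ and $u_p^*$ have the same sign and $|u_p^*|\le2|u_p|$. With $r_p:=c_p|u_p^*|$, every $p\in\mathcal S$ satisfies

$$\delta_p(y_p-y_p^*)=c_p\big(|u_p|+|u_p^*|\big)\delta_p^2+\operatorname{sign}(u_p)\,\delta_p\sigma_p\ \ge\ r_p\delta_p^2-|\delta_p|\sigma_p.$$

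For $p\notin\mathcal S$, we have $\delta_p(y_p-y_p^*)=u_py_p\ge0$. By (9), these products sum to zero over all edges. Hence $\sum_{\mathcal S}r_p\delta_p^2\le\sum_{\mathcal S}|\delta_p|\sigma_p$. The Cauchy-Schwarz inequality and (11) then give

$$\Big(\sum_{\mathcal S}r_p\delta_p^2\Big)^{1/2}\le\Big(\sum_{\mathcal S}\frac{\sigma_p^2}{r_p}\Big)^{1/2}\le\sum_{\mathcal S}\frac{|u_p^*|\sigma_p}{\sqrt{c_p|u_p^*|^3}}\le\frac{2G}{\sqrt\gamma}.$$

On $\mathcal S$ we also have $|y_p^*|-|y_p|\le c_p\big((u_p^*)^2-u_p^2\big)\le2r_p|\delta_p|$. Moreover, $r_p\le(y_p^*)^2/\gamma$, so $\sum_{\mathcal S}r_p\le Y^2/\gamma$. A second use of Cauchy-Schwarz yields

$$\sum_{\mathcal S}\big(|y_p^*|-|y_p|\big)\le2\cdot\frac{Y}{\sqrt\gamma}\cdot\frac{2G}{\sqrt\gamma}\le K_0G,$$

which proves (12).

Since $y_p^*=0$ outside $\mathcal S$, it follows from (12) that

$$(s+K\ell)-(s^*+K\ell^*)\ge(K-K_0)G+\sum_{p\notin\mathcal S}|y_p|\ge0.$$

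At a minimizer, we thus have $G=0$ and $y_p=0$ outside $\mathcal S$. Part *a)* gives $\mathbf f=\mathbf f^*$ and $y_p=y_p^*$ on $\mathcal S$. Therefore $\mathbf y=\mathbf y^*$, and $\mathbf h=\mathbf h^*$ because $\mathcal G$ is connected and $\mathcal R\ne\emptyset$. $\blacksquare$

*Proof of Theorem 3:* Sufficiency is Theorem 1a). For necessity, suppose that $\mathbf b^\top\mathbf h$ is flow-exact for all $\mathbf c$.

*Step 1: A sign condition.* Assign arbitrary linear resistances $r_p>0$ to the edges, and let $\mathbf R:=\operatorname{diag}(\mathbf r)$. Let $\boldsymbol\phi$ and $\boldsymbol\psi$ be the electrical currents with injections $\mathbf d$ and $\mathbf b$. Thus $\mathbf A^\top\boldsymbol\phi=\mathbf d$, $\mathbf A^\top\boldsymbol\psi=\mathbf b$, and both $\mathbf R\boldsymbol\phi$ and $\mathbf R\boldsymbol\psi$ lie in the range of $\mathbf A$. We claim that

$$\phi_j\psi_j\ge0\quad\text{for every edge }j.\tag{13}$$

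All potentials below are normalized to vanish at the fixed-pressure node. Write $\mathbf R\boldsymbol\phi=\mathbf A\mathbf v$. Set $c_p:=r_p/|\phi_p|$ where $\phi_p\ne0$, and $c_p:=1$ elsewhere. Then $(\boldsymbol\phi,\mathbf v)$ is the WF solution.

Fix $j$ with $\phi_j\neq0$. Placing a unit voltage source on edge $j$ gives a pair $(\mathbf n,\boldsymbol\eta)$ with

$$\mathbf A^\top\mathbf n=\mathbf 0,\qquad \mathbf A\boldsymbol\eta=\mathbf R\mathbf n+\operatorname{sign}(\phi_j)\,\mathbf e_j.$$

Put $\theta_p:=n_p/\phi_p$ where $\phi_p\ne0$, and let $C:=\max_p\theta_p^2$. For small $t>0$, consider

$$\mathbf f(t):=\boldsymbol\phi+\tfrac t2\mathbf n,\qquad\mathbf h(t):=(1+Ct^2)(\mathbf v+t\boldsymbol\eta).$$

If $\phi_p\ne0$, then $f_p(t)$ has the sign of $\phi_p$, and

$$\operatorname{sign}(\phi_p)\,\mathbf a_p^\top\mathbf h(t)\ge r_p|\phi_p|(1+Ct^2)(1+t\theta_p)\ge r_p|\phi_p|\big(1+\tfrac t2\theta_p\big)^2=c_pf_p(t)^2.$$

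If $\phi_p=0$, then $f_p(t)\,\mathbf a_p^\top\mathbf h(t)\ge t^2r_pn_p^2/2\ge|f_p(t)|^3$. Hence $(\mathbf f(t),\mathbf h(t))\in\mathcal F$ for all small $t>0$, and optimality of $\mathbf v$ implies

$$0\le\mathbf b^\top\boldsymbol\eta=\boldsymbol\psi^\top\mathbf R\mathbf n+\operatorname{sign}(\phi_j)\psi_j=\operatorname{sign}(\phi_j)\psi_j.$$

The last equality holds because $\mathbf R\boldsymbol\psi$ lies in the range of $\mathbf A$. This proves (13).

*Step 2: Three-part partitions.* Call a partition of $\mathcal N$ into three sets *triangular* if each set induces a connected subgraph and every two sets are adjacent. Let $D_i$ and $B_i$ be the sums of $\mathbf d$ and $\mathbf b$ over the $i$-th set. Both triples sum to zero. We claim that if $(D_1,D_2,D_3)\neq\mathbf 0$, then $(B_1,B_2,B_3)$ is a multiple of it.

Select a spanning tree in each set and one edge between each pair of sets. The selected edges form a connected spanning subgraph with one cycle. Send all other resistances to infinity, and then send the tree resistances to zero. For $\{i,j,k\}=\{1,2,3\}$, the current $\boldsymbol\phi$ on the selected edge from set $i$ to set $j$ tends to

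$$\frac{r_{ik}D_i-r_{jk}D_j}{r_{12}+r_{13}+r_{23}},$$

and the same holds for $\boldsymbol\psi$ with $B$ in place of $D$. The three remaining resistances are arbitrary, so (13) gives

$$(\xi D_i-D_j)(\xi B_i-B_j)\ge0\quad\text{for all }\xi>0,\ i\ne j.\tag{14}$$

If no $D_i$ vanishes, two of them, say $D_i$ and $D_j$, have the same sign. The first factor in (14) changes sign at $\xi=D_j/D_i$, so the second factor vanishes there. The triples are then proportional.

Otherwise, $D_k=0$ and $D_i=-D_j\ne0$ for some labeling. Apply (14) to the pairs $(i,k)$ and $(j,k)$, divide by $\xi$, and let $\xi\to0$. This gives $D_iB_k\le0$ and $D_jB_k\le0$. Hence $B_k=0$, and the triples are again proportional.

*Step 3: Global proportionality.* Choose a node $m$ with $d_m\ne0$. Set $\alpha:=b_m/d_m$ and $\mathbf z:=\mathbf b-\alpha\mathbf d$, so that $z_m=0$.

We use the $st$-numbering theorem [15]. Given an edge of a biconnected graph, the nodes can be ordered so that the ends of that edge come first and last, and every other node has both an earlier and a later neighbor. Take such an order $m_1,\dots,m_N$ with $m_1=m$. Every prefix and every suffix induces a connected subgraph.

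For $2\le i<N$, consider the connected components of the subgraph induced by $\{m_2,\dots,m_i\}$. Each is adjacent to $m$, because the prefix ending at $m_i$ is connected. Each is also adjacent to the suffix $\{m_{i+1},\dots,m_N\}$, because $\mathcal G$ stays connected without $m$. Finally, $m_N$ is adjacent to $m$. Consequently, any one component, the set $\{m\}$, and the remaining nodes form a triangular partition.

By Step 2, the triples of this partition are proportional, and the part $\{m\}$ fixes the factor at $\alpha$. Thus $\mathbf z$ sums to zero over each component, and hence over every prefix. It follows that $\mathbf b=\alpha\mathbf d$.

*Step 4: The sign of $\alpha$.* Since $\boldsymbol\psi=\alpha\boldsymbol\phi$ and $\boldsymbol\phi\neq\mathbf 0$, inequality (13) gives $\alpha\ge0$. If $\alpha=0$, every point of $\mathcal F$ is a minimizer. Choose an edge with $f_p^*\ne0$ and a spanning tree avoiding it. Routing $\mathbf d$ on this tree and applying (4) along it gives a point of $\mathcal F$ with $\mathbf f\ne\mathbf f^*$. This contradicts flow-exactness, so $\alpha>0$. $\blacksquare$
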